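\documentclass[11pt,oneside]{amsart}
\usepackage{amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large Uniform asymptotics of extreme sizes\\[1mm]
in Gibbs partitions of index $\alpha<1$}

\vspace{1cm}
{\bf Abstract}
\end{center}

The joint distribution of the number of blocks, the smallest size and the largest size in a Gibbs partition of $n$ elements is given by a partial Bell polynomial whose block sizes are confined to an interval. We determine the asymptotic form of this polynomial, with relative error tending to zero, however its four parameters vary. The block weights $w_j$ are assumed positive, with $w_j/j!$ equal to $j^{-1-\alpha}$, $\alpha<1$, up to a constant, an exponential factor and a relative error $O((\log j)^{-3})$. The weights of the number of blocks are arbitrary. This covers the consistent Gibbs partitions of every index $-\infty<\alpha<1$, permutations, mappings and rooted forests. When the upper bound on the sizes is $o(n)$ two formulas suffice: a saddle point formula, and an elementary sum over the number of large blocks. For $0\le\alpha<1$ we find a threshold at which the saddle point formula fails by a theta function factor and the number of large blocks is discrete Gaussian. As an application we obtain the exact lower tail of the largest size for a class of consistent Gibbs partitions with $0<\alpha<1$, which contains the Ewens-Pitman and normalized inverse-Gaussian partitions.

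\vspace{.5cm}
\noindent
2020 Mathematics Subject Classification: 60C05, 05A16, 60F10, 60G70

\vspace{.3cm}
\noindent
Keywords: Gibbs partitions, extremes, associated Bell polynomials, saddle point method, local large deviations, truncated heavy tails.

\section{Introduction}

The largest and the smallest blocks of a random partition serve as test statistics and as measures of diversity. They are also the combinatorial counterparts of the extreme prime factors of an integer \cite{ABT,Pitman2006}. In these uses one often needs the probability of a rare event, about which a limit law says only that it tends to zero.

A random partition $\Pi_n$ of $\{1,\dots,n\}$ is a Gibbs partition if each partition with block sizes $n_1,\dots,n_k$ has probability
\begin{equation}\label{Gibbs}
v_{n,k}\prod_{i=1}^kw_{n_i}.
\end{equation}
Apart from limiting cases, consistency in $n$ forces $w_j=(1-\alpha)_{j-1}$ with $\alpha<1$, where $(x)_i$ is the rising factorial \cite{GP}. Write $|\Pi_n|$ for the number of blocks and $|A_{(1)}|\ge\dots\ge|A_{(|\Pi_n|)}|$ for the ordered sizes. Then
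\begin{equation}\label{joint}
\PP\bigl(|\Pi_n|=k,\ |A_{(|\Pi_n|)}|\ge q,\ |A_{(1)}|\le r\bigr)=v_{n,k}B^{[q,r]}_{n,k},
\end{equation}
where
\[
B^{[q,r]}_{n,k}:=\frac{n!}{k!}[\xi^n]\Bigl(\sum_{j=q}^rw_j\frac{\xi^j}{j!}\Bigr)^k.
\]
Mano \cite{Mano} based a general approach to extreme sizes on the cases $q=1$ and $r=n$, which he called associated partial Bell polynomials. For the consistent weights he found their asymptotic forms when $k$ is fixed and either $q\asymp n$, or $r\asymp n$ and $\alpha<0$. The $v$-weights can put their mass on any values of $k$. A result for all $v$-weights therefore requires an estimate of $B^{[q,r]}_{n,k}$ which is uniform in $k$. The purpose of this paper is to give such an estimate, uniform in $q$ and $r$ as well.

Several sections of this four-parameter problem have been studied. For permutations with unrestricted cycle lengths it is the problem of the Stirling numbers of the first kind \cite{MW,Temme,Hwang}. After summation over $k$, permutations without long cycles were counted for all $r$ by Manstavi\v cius and Petuchovas \cite{MP}, in analogy with the theorem of Hildebrand and Tenenbaum on smooth numbers \cite{HT}. The typical number of cycles of such permutations is studied in \cite{BSZ}. For limit laws of the largest size see \cite{Pavlov,Perman,Pitman2003,Stufler,Largest}. In terms of random walks, \eqref{joint} asks for the probability that a sum of heavy-tailed variables takes a given value while every term is at most $r$. Local inequalities of Fuk-Nagaev type bound this probability from above \cite{Berger,CD}. Exact asymptotics for truncated sums are known when a bounded number of big jumps is required \cite{Chakrabarty,KM}. To our knowledge no estimate covering all $(n,k,r)$ was available, even for permutations with $q=1$.

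We will see that two parameters govern the answer. For $q=1$ they are $u=n/r$ and a number $t$ which measures how many of $k$ independent blocks would have size comparable to $r$. If $t+u$ is much larger than $\log^2(2+1/t)$, a saddle point formula holds (Theorem~\ref{thm:saddle}). If $u\to\infty$ and $u=o(\log^3(2+1/t))$, the mass is carried by blocks of size near $r$, and the polynomial is given by an explicit sum over their number (Theorem~\ref{thm:lattice}). The two ranges overlap, and together they contain every case with $r=o(n)$. The square of the logarithm is sharp for $0\le\alpha<1$: at that order the saddle point formula has to be multiplied by a theta function (Theorem~\ref{thm:theta}). The remaining range, where $t+u$ is bounded, is that of Dickman's function and of finitely many big jumps (Proposition~\ref{pro:bounded}). We do not treat $\alpha\ge1$, and we give no rates for the relative errors.

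Section~2 fixes the assumption and the parameters. Section~3 states the asymptotic forms of the polynomials, and Section~4 applies them to extreme sizes. All proofs are collected in Section~5.

\section{Doubly associated partial Bell polynomials}

Throughout the paper we assume that $w_j>0$ for all $j\ge1$ and
\begin{equation}\label{W}
a_j:=\frac{w_j}{j!}=c_0\varrho^{\,j}j^{-1-\alpha}\{1+O((\log j)^{-3})\},\qquad j\to\infty,
\end{equation}
for some $c_0,\varrho>0$ and $-\infty<\alpha<1$. Replacing $w_j$ by $\varrho^{-j}w_j$ and $v_{n,k}$ by $\varrho^nv_{n,k}$ does not change \eqref{Gibbs}, so we take $\varrho=1$.

\begin{exa}
The consistent weights $w_j=(1-\alpha)_{j-1}$ satisfy \eqref{W}. For $\alpha=0$ the polynomial $B^{[q,r]}_{n,k}$ counts permutations with $k$ cycles, all of length in $[q,r]$. Rooted forests have $w_j=j^{j-1}$ and $\alpha=1/2$. Mappings have $w_j=(j-1)!\sum_{i<j}j^i/i!$ and $\alpha=0$. In the last two cases $\varrho=e$.
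\end{exa}

The polynomial vanishes unless $kq\le n\le kr$. Within this range it equals $n!\,a_{n/k}^k/k!$ if $k=1$, $n=kq$ or $n=kr$. We therefore suppose that $k\ge2$ and $kq<n<kr$. Subtract $q-1$ from each size and put
\[
N:=n-k(q-1),\qquad R:=\min(r-q+1,N),
\]
\[
H:=\sum_{j=1}^Ra_{j+q-1},\qquad p_j:=\frac{a_{j+q-1}}H,\quad 1\le j\le R.
\]
Then $2\le R\le N$ and $k<N<kR$. Let $X,X_1,X_2,\dots$ be independent with law $(p_j)$, and let $S_k:=X_1+\dots+X_k$. Expanding the $k$-th power gives the usual representation by conditioned sums \cite[Section~1.5]{Pitman2006}.

\begin{pro}\label{pro:rep}
We have
\begin{equation}\label{rep}
B^{[q,r]}_{n,k}=\frac{n!}{k!}H^kQ,\qquad Q:=\PP(S_k=N).
\end{equation}
Given the event in \eqref{joint}, the block sizes, decreased by $q-1$ and put in random order, are distributed as $(X_1,\dots,X_k)$ given $S_k=N$.
\end{pro}

It remains to estimate $Q$. The parameters are
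\[
u:=\frac NR,\qquad \tau:=Rp_R,\qquad t:=k\tau,\qquad \Lambda:=\log(2+1/t).
\]
We have $1\le u<k$. Summing \eqref{W} shows that
\begin{equation}\label{tau}
\tau\asymp
\begin{cases}
\min(1,q/R)^{\alpha},&0<\alpha<1,\\
1/\log(2+R/q),&\alpha=0,\\
1,&\alpha<0.
\end{cases}
\end{equation}
The $w$-weights are fixed. Limits are taken along arbitrary sequences of $(n,k,q,r)$ which satisfy the stated hypotheses, and the results are uniform in this sense.

\section{Asymptotic behavior of the polynomials}

\subsection{The saddle point range}

Let $G(s):=\EE e^{sX}$. Under $\PP_s$ the $X_i$ are independent with law $\tilde p_j:=p_je^{sj}/G(s)$. The saddle point is the unique real $s$ with $k\EE_sX=N$, and we put $\sigma^2:=k\Var_sX$.

\begin{thm}\label{thm:saddle}
Assume \eqref{W}. If $(t+u)/\Lambda^2\to\infty$, then
\begin{equation}\label{saddle}
Q\sim G(s)^ke^{-sN}\chi(\sigma^2),\qquad \chi(x):=\frac{x^xe^{-x}}{\Gamma(x+1)}.
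\end{equation}
\end{thm}

When $\sigma\to\infty$ the last factor is asymptotic to $(2\pi\sigma^2)^{-1/2}$. The form $\chi$ also covers bounded $N-k$ and bounded $kR-N$, in the spirit of the uniform estimates of \cite{Temme}.

\subsection{The lattice range}

Let $F_m(d):=\binom{d+m-1}{m-1}$ for integers $d\ge0$, and $F_m(d):=0$ for $d<0$. Put
\[
d_m:=mR-N,\qquad \delta_m:=d_m/R=m-u,
\]
\[
T_m:=\binom kmp_R^m\,F_m(d_m)\exp\Bigl\{(1+\alpha)\Bigl(\delta_m+\frac{\delta_m^2}m\Bigr)\Bigr\}.
\]
Let $M$ be the number of $i\le k$ with $X_i>R/2$. In the partition it is the number of blocks of size larger than $q-1+R/2$.

\begin{thm}\label{thm:lattice}
Assume \eqref{W}. If $u\to\infty$ and $u=o(\Lambda^3)$, which is possible only for $0\le\alpha<1$, then
\begin{equation}\label{lattice}
Q\sim\sum_{m=\lceil u\rceil}^kT_m.
\end{equation}
Moreover, the total variation distance between the law of $M$ given $S_k=N$ and the law proportional to $(T_m)$ tends to zero.
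\end{thm}

The next theorem describes how \eqref{saddle} breaks down. For $\kappa>0$ let
\[
\Theta_\kappa(x):=\frac1{\sqrt{2\pi\kappa}}\sum_{m\in\ZZ}e^{-(m-x)^2/(2\kappa)}
=\sum_{l\in\ZZ}e^{-2\pi^2\kappa l^2}\cos(2\pi lx).
\]

\begin{thm}\label{thm:theta}
Assume \eqref{W} with $0\le\alpha<1$. Suppose that $t\to0$, $u/\Lambda^2\to\kappa\in(0,\infty)$ and $k\ge2u$. Put $m^*:=k\PP_s(X>R/2)$ at the saddle point. Then
\[
Q\sim\frac{G(s)^ke^{-sN}}{\sqrt{2\pi\sigma^2}}\,\Theta_\kappa(m^*),
\]
and, uniformly in $m$,
\[
\PP(M=m\mid S_k=N)=\frac{e^{-(m-m^*)^2/(2\kappa)}}{\sqrt{2\pi\kappa}\,\Theta_\kappa(m^*)}+o(1).
\]
By changing $N$ by $o(N)$ one can give $m^*$ any prescribed limit modulo one.
\end{thm}

Since $\Theta_\kappa(0)>1$, for $0\le\alpha<1$ the hypothesis of Theorem~\ref{thm:saddle} cannot be weakened to $t+u\to\infty$ and $t+u\ge C\Lambda^2$, however large $C$ is.

\begin{exa}
Let $0<\zeta<\alpha<1$, $k=\lfloor n^\zeta\rfloor$ and $q=1$. The saddle point formula holds for $r=o(n/\log^2n)$. The formula \eqref{lattice} holds if $r=o(n)$ and $n/r=o(\log^3n)$. The theta function appears for $r\asymp n/\log^2n$, where $\Lambda\sim(\alpha-\zeta)\log n$. There the number of large blocks has order $\log^2n$, but its fluctuations are bounded.
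\end{exa}

\subsection{The bounded range}

For $0\le\alpha<1$ and $t>0$ consider the law with Laplace transform
\begin{equation}\label{Laplace}
x\mapsto\exp\Bigl\{-t\int_0^1(1-e^{-xy})y^{-1-\alpha}dy\Bigr\}.
\end{equation}
It is absolutely continuous with support $[0,\infty)$ \cite[Theorems~27.7 and 24.10]{Sato}. Differentiation of \eqref{Laplace} shows that its density satisfies
\begin{equation}\label{gt}
u\,g_t(u)=t\int_0^1y^{-\alpha}g_t(u-y)\,dy
\end{equation}
almost everywhere. We take the version for which \eqref{gt} holds at every $u>0$. For $\alpha=0$ and $t=1$ it is a multiple of Dickman's function. We also use the incomplete Dirichlet integral
\[
I_m(u):=\int_{\{0<y_i\le1,\ y_1+\dots+y_m=u\}}\prod_{i=1}^my_i^{-1-\alpha}\,dy_1\cdots dy_{m-1}.
\]

\begin{pro}\label{pro:bounded}
Assume \eqref{W}, and let $N\to\infty$, $t\to t_0\in[0,\infty)$ and $u\to u_0\in[1,\infty)$.
\begin{itemize}
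\item[(a)] If $t_0>0$ and $k\to\infty$, then $\alpha\ge0$ and $Q\sim g_{t_0}(u_0)/R$.
\item[(b)] If $t_0>0$, $k>u_0$ is fixed and $q/R\to y_0\in[0,\infty]$, then $Q\sim f^{*k}(u_0)/R$. Here $f$ is the probability density on $(0,1)$ proportional to $(y+y_0)^{-1-\alpha}$, and $f=1$ if $y_0=\infty$.
\item[(c)] If $k=u_0$ is fixed, then $Q\sim p_R^kF_k(d_k)$.
\item[(d)] If $t_0=0$, $u_0>1$ and $m=\lfloor u_0\rfloor$, then $0<I_{m+1}(u_0)<\infty$ and
\[
Q\sim\binom kmp_R^mF_m(d_m)+\binom k{m+1}\frac{\tau^{m+1}}RI_{m+1}(u_0).
\]
\item[(e)] If $t_0=0$ and $u_0=1$, then $Q\sim kp_R\,\PP(S_{k-1}\ge N-R)$.
\end{itemize}
\end{pro}

\begin{rem}\label{rem:all}
These results leave no gap. Suppose that $t+u\to\infty$. Theorem~\ref{thm:saddle} applies where $t+u\ge\Lambda^{5/2}$, and Theorem~\ref{thm:lattice} applies where $t+u<\Lambda^{5/2}$. If $t+u$ is bounded and $N\to\infty$, a subsequence falls under Proposition~\ref{pro:bounded}. Finally, if $n\to\infty$ and $N$ is bounded, then $k$ is bounded and $q\to\infty$. In this case $H^kQ$ is asymptotic to $a_q^k$ times the number of compositions of $N$ into $k$ parts not exceeding $R$.
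\end{rem}

\begin{rem}
Proposition~\ref{pro:bounded} is included for completeness, and its parts have precedents. For (a) see \cite{ABT,Perman,Pitman2003}, and for (b) see \cite{Mano}. Part (d) is a local form of the principle of the fewest big jumps \cite{Chakrabarty,KM}. Part (e) is a formula for one big jump, as in \cite{Doney}, and it leaves an ordinary tail probability unevaluated.

Remark~4.1 of \cite{Mano} asks about the consistent weights with $0<\alpha<1$, $k\sim yn^\alpha$ and $r\sim xn$. With $t_1=\alpha y/\Gamma(1-\alpha)$, part (a) gives
\[
\PP(|A_{(1)}|\le r\mid|\Pi_n|=k)\to e^{-t_1(x^{-\alpha}-1)/\alpha}\,\frac{g_{t_1x^{-\alpha}}(1/x)}{x\,g_{t_1}(1)},\qquad0<x\le1.
\]
This is the distribution function of the largest jump of a stable bridge, as one expects from \cite{Pitman2003}.
\end{rem}

\section{Extreme sizes in the Gibbs partition}

\subsection{General $v$-weights}

Define $\tilde B^{[q,r]}_{n,k}$ by replacing $Q$ in \eqref{rep} with the right side of \eqref{saddle} if $t+u\ge\Lambda^{5/2}$, and with the right side of \eqref{lattice} otherwise. For $n=kq$ and $n=kr$ keep the exact value. By \eqref{tau} there is $c>0$ with $t\ge ckq/r$, and $u\ge N/r$. Hence $n/r\to\infty$ forces $t+u\to\infty$, uniformly in $k$ and $q$. Remark~\ref{rem:all} and \eqref{joint} now give the following.

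\begin{cor}
In a Gibbs partition whose $w$-weights satisfy \eqref{W},
\[
\PP\bigl(|A_{(|\Pi_n|)}|\ge q,\ |A_{(1)}|\le r\bigr)=(1+o(1))\sum_{n/r\le k\le n/q}v_{n,k}\tilde B^{[q,r]}_{n,k},\qquad \frac nr\to\infty.
\]
The error is uniform in $1\le q\le r$ and in the $v$-weights.
\end{cor}

\subsection{The consistent Gibbs partition}

Let $0<\alpha<1$ and $w_j=(1-\alpha)_{j-1}$, so that $\sum_j\alpha a_j=1$. Under the law $\PP^{\alpha,0}$ of the infinite Ewens-Pitman partition with $\theta=0$, the limit $\mathcal D:=\lim|\Pi_n|/n^\alpha$ exists. Each probability density of the form $\Psi(\mathcal D)$ with respect to $\PP^{\alpha,0}$ defines a consistent Gibbs partition \cite{Pitman2003,GP}. The Ewens-Pitman partition with parameter $\theta>-\alpha$ has \cite[Section~3.3]{Pitman2006}
\begin{equation}\label{EP}
\Psi(x)=\frac{\Gamma(1+\theta)}{\Gamma(1+\theta/\alpha)}x^{\theta/\alpha},\qquad
v_{n,k}=\frac{\alpha^{k-1}(1+\theta/\alpha)_{k-1}}{(1+\theta)_{n-1}}.
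\end{equation}
The choice $\Psi(x)=\exp(\zeta^\alpha-\zeta x^{-1/\alpha})$, $\zeta>0$, gives the normalized generalized gamma partition. For $\alpha=1/2$ this is the normalized inverse-Gaussian partition \cite{LMP}. Define $\rho_r>1$ and $\mu_r$ by
\[
\sum_{j=1}^r\alpha a_j\rho_r^j=1,\qquad\mu_r:=\sum_{j=1}^rj\alpha a_j\rho_r^j.
\]

\begin{thm}\label{thm:cons}
Let $0<\alpha<1$. Suppose that $\Psi$ is regularly varying at infinity with index larger than $-1$, and that $x^c\Psi(x)$ is bounded on bounded subsets of $(0,\infty)$ for some $c<1$. Then
\[
\PP(|A_{(1)}|\le r)\sim\frac1\alpha\,\Psi\Bigl(\frac{n^{1-\alpha}}{\mu_r}\Bigr)\rho_r^{-n},\qquad\frac nr\to\infty.
\]
If also $r\to\infty$, then $\log\PP(|A_{(1)}|\le r)\sim-\lambda_\alpha n/r$, where $\lambda_\alpha>0$ solves
\[
\alpha\int_0^1(e^{\lambda_\alpha y}-1)y^{-1-\alpha}dy=1.
\]
\end{thm}

\begin{rem}
For \eqref{EP} the first assertion agrees with the first assertion of \cite[Theorem~4.5]{Mano}, up to a factor $\rho_r$. The second assertion there has $(1-\alpha)/\alpha$ in place of $\lambda_\alpha$, which results from linearizing the equation for $\rho_r$. It needs correction, since $e^x-1>x$ gives $\lambda_\alpha<(1-\alpha)/\alpha$. For example, $\lambda_{1/2}=0.854\ldots$
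\end{rem}

\section{Proofs}

The positive constants $c,C$ depend only on the $w$-weights unless a further dependence is indicated. It suffices to prove each assertion along some subsequence of any given sequence, so we pass to subsequences freely.

\subsection{Preliminary estimates}

Put $\gamma:=\max(\alpha,0)<1$ and $D:=\max(-1-\alpha,0)$, and fix an integer $b\ge2$ with $b(1-\gamma)>1$. Since $a_j\asymp j^{-1-\alpha}$ and $1\le(j+q-1)/(i+q-1)\le j/i$, we have, uniformly in $q$,
\begin{equation}\label{P}
c(i/j)^{D}\le p_i/p_j\le C(j/i)^{1+\gamma},\qquad1\le i\le j\le R.
\end{equation}
In particular
\begin{equation}\label{mean}
kjp_j\le Ct(R/j)^\gamma,\qquad k\EE(X;X\le h)\le Cth(R/h)^\gamma,\qquad k\EE X\asymp tR.
\end{equation}
If $\tau\to0$, then \eqref{tau} gives $\alpha\ge0$ and $1/R\le q/R\le C\tau$. In that case \eqref{W} gives, for fixed $\varepsilon>0$,
\begin{equation}\label{local}
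p_j=p_R(j/R)^{-1-\alpha}\{1+O_\varepsilon(\log^{-3}(1/\tau))\},\qquad\varepsilon R\le j\le R.
\end{equation}
If $t\to0$, this error is $O_\varepsilon(\Lambda^{-3})$, and $\Lambda\le C\log R$.

For $|s|\le1$ put
\[
\ell:=\min(R,\lceil2/|s|\rceil),\qquad
J:=\begin{cases}\ell,&s\le0,\\R,&s>0,\end{cases}\qquad
\nu:=k\ell\tilde p_J,
\]
with $\ell=R$ for $s=0$. Thus $\ell\ge2$ and $|s|\ell\le3$, and $|s|\ell\ge2$ if $\ell<R$. Let $X^*$ have the size-biased law $j\tilde p_j/\EE_sX$. Let $\varphi$ and $\varphi_*$ be the characteristic functions of $X$ and $X^*$ under $\PP_s$.

\begin{lem}\label{lem:tilt}
For any law satisfying \eqref{P} and any $|s|\le1$ the following hold.
\begin{itemize}
\item[(a)] For each fixed integer $i\ge1$, $k\EE_sX^i\asymp\nu J^i$. If $i\ge2$, then $\max_jj^i\tilde p_j\le C_i\,\EE_sX^i/\ell$.
\item[(b)] $\int_{-\pi}^\pi|\varphi_*(\omega)|^b\,d\omega\le C/\ell$.
\item[(c)] $k\Var_sX\ge c\nu\ell^2$, and $|\varphi(\omega)|^k\le\exp\{-c\nu\min(1,\ell^2\omega^2)\}$ for $|\omega|\le\pi$.
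\end{itemize}
\end{lem}

\begin{proof}
We first check that
\begin{equation}\label{shape}
j\tilde p_j\le CJ\tilde p_J\bigl\{(\ell/j)^\gamma e^{-j/\ell}+e^{-|J-j|/\ell}\bigr\}.
\end{equation}
For $s\le0$ the ratio $j\tilde p_j/(J\tilde p_J)$ is at most $C(\ell/j)^\gamma$ if $j\le\ell$, and at most $C(j/\ell)^{D+1}e^{-2j/\ell}$ if $j>\ell$. For $s>0$ it is at most $C(R/j)^\gamma e^{-2(R-j)/\ell}$. This is covered by the second term of \eqref{shape} for $j\ge R/2$, and by the first for $j<R/2$.

On the other hand $\tilde p_j\asymp\tilde p_J$ for the $\lfloor\ell/2\rfloor+1\ge2$ integers in $[J-\ell/2,J]$. These two bounds give (a).

Let $b':=b/(b-1)$, so that $\gamma b'<1$. By \eqref{shape}, $\sum_j\PP_s(X^*=j)^{b'}\le C\ell^{1-b'}$. The Hausdorff-Young inequality gives (b).

Finally, $\tilde p$ is a mixture in which the uniform law on the above interval has weight $c\nu/k$. That uniform law has variance at least $c\ell^2$, and its characteristic function has modulus at most $1-c\min(1,\ell^2\omega^2)$. This gives (c).
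\end{proof}

Size biasing is the device by which local limit theorems are obtained in \cite{ABT}. We apply it several times over.

\begin{lem}\label{lem:upper}
Let the law of $X$ satisfy \eqref{P}, and let $l\ge b$ be an integer and $z>0$. Suppose that on an event $E\subset\{S_k=y\}$ every sum of fewer than $l$ of the $X_i$ is at most $y-z$. Then
\[
\PP(E)\le\frac CR\Bigl(\frac{k\EE X}z\Bigr)^l.
\]
Consequently, if $t\le T$, $k'\le k$ and $y\ge\varepsilon R$, then
\begin{equation}\label{sup}
\PP(S_{k'}=y)\le C_{\varepsilon,T}\,t/R.
\end{equation}
\end{lem}

\begin{proof}
Summing over one index at a time shows that, on $E$, the sum of $X_{i_1}\cdots X_{i_l}$ over distinct indices is at least $z^l$. Lemma~\ref{lem:tilt}(b) with $s=0$ gives
\[
\EE(X_1\cdots X_l;S_k=y)=(\EE X)^l\,\PP(X^*_1+\dots+X^*_l+S_{k-l}=y)\le C(\EE X)^l/R.
\]
This proves the first assertion. For \eqref{sup} put $h=\varepsilon R/(2b)$. The event that some term exceeds $h$ contributes at most $k\max_{j>h}p_j\le C_\varepsilon t/R$. On its complement take $l=b$ and $z=\varepsilon R/2$.
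\end{proof}

For an integer $1\le h<R$ let $M_h$ be the number of $i\le k$ with $X_i>h$, and put
\[
U_m(d):=\PP(X_1,\dots,X_m>h,\ S_m=mR-d).
\]
Then
\begin{equation}\label{split}
\PP(S_k=N,M_h=m)=\binom km\EE\{U_m(d_m+S_{k-m});X_1,\dots,X_{k-m}\le h\}.
\end{equation}
In the lattice range an exponential bound on the small blocks loses too much. We use instead the convex comparison with Bernoulli variables familiar from \cite{Hoeffding}.

\begin{lem}\label{lem:convex}
If $U_m\le\bar U$ and $\bar U$ is convex on $\ZZ$, then
\[
\PP(S_k=N,M_h=m)\le\sum_{i=0}^{k-m}\binom k{m+i}\binom{m+i}i\{C\tau(R/h)^\gamma\}^i\,\bar U(d_m+ih).
\]
\end{lem}

\begin{proof}
The expectation in \eqref{split} is at most $\EE\bar U(d_m+\sum_{i\le k-m}X_i1_{\{X_i\le h\}})$. By convexity it does not decrease when a summand is replaced by a variable with values in $\{0,h\}$ and the same mean. By \eqref{mean} that variable equals $h$ with probability at most $C\tau(R/h)^\gamma$.
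\end{proof}

For $m\ge2$ the function $F_m$ is nondecreasing and convex on $\ZZ$, since its generating function is $(1-\xi)^{-m}$. The same holds for its product with any nonnegative nondecreasing convex function.

\subsection{Proof for the saddle point range}

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
Since $Q=G(s)^ke^{-sN}\PP_s(S_k=N)$, we must show that $\PP_s(S_k=N)\sim\chi(\sigma^2)$. We have $k\to\infty$, because $t+u\le Ck$.

\smallskip
\noindent{\it Step 1: the case $|s|>1$.}
Put $Y=X-1$ if $s<0$ and $Y=R-X$ if $s>0$, and let $y=e^{-|s|}$. By \eqref{P} and $R/(R-i)\le1+i$,
\[
\PP_s(Y=0)\asymp1,\qquad\PP_s(Y=1)\asymp y,\qquad\PP_s(Y=i)\le C(1+i)^{D+2}y^i.
\]
Hence $k\EE_sY\asymp k\EE_sY^3\asymp\sigma^2\asymp ky$, and $|\varphi(\omega)|^k\le e^{-c\sigma^2\omega^2}$ on $[-\pi,\pi]$. If $\sigma\to\infty$, Lyapunov's theorem and Fourier inversion give the assertion. If $\sigma$ is bounded, we may assume that the positive integer $d=k\EE_sY$ is constant. Then $y\to0$, the sum of the $Y_i$ converges to the Poisson law with mean $d$, and $\sigma^2\to d$. Thus $\PP_s(S_k=N)\to\chi(d)$.

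\smallskip
\noindent{\it Step 2: moments for $|s|\le1$.}
We claim that $\nu\ge c(t+u)$. Lemma~\ref{lem:tilt}(a) gives $N\asymp\nu J$, so $\nu\ge cu$. If $s>0$, then $N\ge k\EE X\ge ctR$, so $u\ge ct$. If $s\le0$, then \eqref{shape} gives
\[
1\le C\sum_{j\le\ell}\tilde p_j\le C\tilde p_\ell\sum_{j\le\ell}p_j/p_\ell.
\]
So $\ell\tilde p_\ell$ is at least a constant times the value of $\tau$ with $\ell$ in place of $R$. By \eqref{tau} this is at least $c\tau$. The claim follows, and with it $\nu/\Lambda^2\to\infty$.

Along a subsequence one of the following holds.
\begin{itemize}
\item[(I)] For $x_0=0$ or $x_0=R$, we have $k\EE_s|X-x_0|^i\le C\nu\ell^i$ for $i=2,3$.
\item[(II)] $s>0$ and $\nu\ell^2/R^2\to\infty$.
\end{itemize}
Indeed, for $s\le0$ Lemma~\ref{lem:tilt}(a) gives (I). There remains the case where $s>0$ and $L:=R/\ell\ge c\sqrt\nu$. Here $\Lambda=o(L)$, and eventually
\[
\PP_s(X\le R/2)\le\frac{\tilde p_R}{p_R}e^{-L}=\frac{\nu L}te^{-L}\le e^{-L/2}.
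\]
For $j>R/2$ we have $\tilde p_j\le C\tilde p_Re^{-(R-j)/\ell}$. Therefore $k\le C\nu$, and
\[
k\EE_s(R-X)^i\le C\nu\ell^i+C\nu R^ie^{-L/2}\le C\nu\ell^i,
\]
which is (I).

By Lemma~\ref{lem:tilt}, in case (I) we have $\sigma^2\asymp\nu\ell^2$. In case (II) we have $R=o(\sigma)$ and $\sigma^2\le C\nu R^2$. In both cases Lyapunov's condition holds, $\sigma/\ell\to\infty$, and
\begin{equation}\label{small}
\sigma=o(\nu\ell).
\end{equation}

\noindent{\it Step 3: smoothing.}
Expand $N^b\PP_s(S_k=N)=\EE_s(S_k^b;S_k=N)$ into monomials. In a monomial with a repeated index, condition on all variables except the repeated one. Lemma~\ref{lem:tilt}(a) shows that such monomials contribute in total at most $C\nu^{b-1}J^b/\ell\le CN^b/(\nu\ell)$. The monomials with distinct indices and \eqref{small} then give
\begin{equation}\label{Fourier}
\PP_s(S_k=N)=\frac{1+o(1)}{2\pi}\int_{-\pi}^\pi\varphi(\omega)^{k-b}\varphi_*(\omega)^be^{-\mathrm iN\omega}\,d\omega+o(1/\sigma).
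\end{equation}

\noindent{\it Step 4: the integral.}
The variable $X^*$ dominates $X$ stochastically, so the two can be coupled with $\EE_s|X^*-X|=\sigma^2/N=o(\sigma)$. Hence the integrand at $\omega=x/\sigma$ tends to $e^{-x^2/2}$. It remains to show that the part $|\omega|>T/\sigma$, multiplied by $\sigma$, has an upper limit which tends to zero as $T\to\infty$. We may assume $k-b\ge k/2$.

By Lemma~\ref{lem:tilt}(b,c) and \eqref{small}, the part $|\omega|\ge1/\ell$ is at most $Ce^{-c\nu}/\ell=o(1/\sigma)$. In case (I) the integrand is at most $e^{-c\sigma^2\omega^2}$ for $|\omega|\le1/\ell$, which completes the proof.

In case (II) we use a subadditivity argument in the manner of Hal\'asz \cite{Halasz}. Put
\[
\psi(\omega)^2:=k(1-|\varphi(\omega)|^2)=\tfrac k2\,\EE_s|1-e^{\mathrm i\omega(X_1-X_2)}|^2.
\]
Then $\psi(\omega-\omega')\le\psi(\omega)+\psi(\omega')$ and $|\varphi|^{k/4}\le e^{-\psi^2/8}$. For $|\omega|\le1/R$ we have $\psi(\omega)\ge c\sigma|\omega|$, which settles this part. It also follows that, inside any interval of length $1/R$, the set $\{\psi\le x\}$ has diameter at most $Cx/\sigma$. So the integral of $|\varphi|^{k/4}$ over such an interval is at most $C/\sigma$. Bound a second factor $|\varphi|^{k/4}$ by Lemma~\ref{lem:tilt}(c). The part $1/R\le|\omega|\le1/\ell$ is then at most
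\[
\frac C\sigma\sum_{l\ge1}\exp(-c\nu\ell^2l^2/R^2)=o(1/\sigma).\qedhere
\]
\end{proof}

\subsection{Proofs for the lattice range}

\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
Here $t\to0$, so \eqref{local} applies. Put $\beta=1+\alpha$ and $h=\lfloor R/2\rfloor$, so that $M=M_h$. Since $u=o(\Lambda^3)$, we can choose $\delta^*$ with
\[
1+u/\Lambda=o(\delta^*),\qquad\delta^*=o(u^{2/3}).
\]
Call an integer $l\le k$ {\it central} if $0\le\delta_l\le\delta^*$.

\smallskip
\noindent{\it Step 1: the large blocks.}
Let $d\ge0$ and $\delta=d/R$. Let $(Rx_1,\dots,Rx_m)$ be uniform on the $F_m(d)$ sequences of nonnegative integers with sum $d$. By \eqref{local},
\[
U_m(d)=e^{O(m/\Lambda^3)}p_R^mF_m(d)\,\EE\Bigl\{\prod_i(1-x_i)^{-\beta};\ \max_ix_i<1/2\Bigr\}.
\]
The $j$-th factorial moment of $Rx_1$ is $j!\,d(d-1)\cdots(d-j+1)/(m)_j$. Hence
\begin{equation}\label{xmom}
\frac{2\delta^2}{m+1}\le m\EE x_1^2\le\frac{2\delta^2}m+\frac\delta R,\qquad
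m\EE x_1^3\le C\Bigl(\frac{\delta^3}{m^2}+\frac\delta R\Bigr).
\end{equation}
Also $x+x^2/2\le-\log(1-x)\le x+x^2/2+x^3$ on $[0,1/2]$.

The $Rx_i$ are independent geometric variables conditioned on their sum, so they are negatively associated \cite{JP}. In particular $\EE\prod_if(x_i)\le(\EE f(x_1))^m$ for every nonnegative nondecreasing $f$. Take $f(x)=\exp\{\beta(y^2/2+y^3)\}$ with $y=\min(x,1/2)$. Then $f(x)\le1+\beta x^2/2+Cx^3$, and we obtain
\[
U_m(d)\le\bar U_m(d):=e^{Cm/\Lambda^3}p_R^mF_m(d)e^{\Phi_m(d/R)},\qquad d\in\ZZ,
\]
where
\[
\Phi_m(\delta):=\beta(\delta+\delta^2/m)+C\delta^3/m^2+C\delta/R,\qquad0\le\delta\le m.
\]
Outside this interval $U_m$ vanishes. We set $\Phi_m=0$ for $\delta<0$, and continue $\Phi_m$ by its tangent for $\delta>m$. Then $\bar U_m$ is convex for $m\ge2$, and $\Phi_m(\delta)\le C\delta$ for $\delta\ge0$.

Now let $m$ be central and $0\le\delta\le\delta^*+1$. Then
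\[
\PP(\max_ix_i\ge1/2)\le m\Bigl(1-\frac{R/2}{d+m}\Bigr)_+^{m-1}\le me^{-cu^{1/3}}.
\]
Since $\sum x_i^2\le\delta^2$, conditioning on the complement changes $\EE\sum x_i^2$ by $o(1)$. Jensen's inequality and \eqref{xmom} give
\[
U_m(d)\ge(1-o(1))\,p_R^mF_m(d)e^{\beta(\delta+\delta^2/m)}.
\]
The right side increases with $d$, and $\PP(S_{k-m}\le h)\ge1-Ct$. So \eqref{split} yields, uniformly for central $m$,
\begin{equation}\label{lower}
\PP(S_k=N,M=m)\ge(1-o(1))T_m.
\end{equation}

\noindent{\it Step 2: central terms of the upper bound.}
Apply Lemma~\ref{lem:convex} and put $l=m+i$. Then $\PP(S_k=N,M\ge2)$ is at most the sum over $l\le k$ and $0\le i\le l-2$ of
\[
T_{l,i}:=\binom kl\binom li(C\tau)^i\,\bar U_{l-i}(d_l-i(R-h)).
\]
This vanishes unless $i\le2\delta_l$. We always have $T_l\le T_{l,0}$, and $T_{l,0}\sim T_l$ for central $l$.

Let $l$ be central and $1\le i\le2\delta_l$. Then $d_l\ge R/2$, $l\le R/6$ and $l-i-1\ge l/2$. From
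\begin{equation}\label{Fbounds}
\frac{d^{m-1}}{(m-1)!}\le F_m(d)\le\frac{(d+m)^{m-1}}{(m-1)!},\qquad d\ge0,
\end{equation}
we get
\[
\frac{F_{l-i}(d_l-i(R-h))}{F_l(d_l)}\le\Bigl(\frac l{d_l}\Bigr)^i\Bigl(1-\frac i{3\delta_l}\Bigr)^{l-i-1}\le\Bigl(\frac{2l}Re^{-l/(6\delta^*)}\Bigr)^i.
\]
Also $\Phi_{l-i}(\delta_l)=\beta(\delta_l+\delta_l^2/l)+o(1)$. Hence $T_{l,i}\le CT_l(Cu^2e^{-cu^{1/3}})^i$, and
\begin{equation}\label{central}
\sum_iT_{l,i}=(1+o(1))T_l\qquad\text{uniformly for central }l.
\end{equation}

\noindent{\it Step 3: the other terms.}
Put $l_0=\lceil u+1+2u/\Lambda\rceil$ and $x=l_0/\delta_{l_0}$. Then $l_0\sim u$, $\delta_{l_0}=o(\delta^*)$ and $1\le x\le1+\Lambda/2$. If $k\ge l_0$, then \eqref{Fbounds} gives
\begin{equation}\label{Tl0}
T_{l_0}\ge\binom k{l_0}\frac{(\tau/x)^{l_0}}R\ge\frac1R\Bigl(\frac t{l_0x}\Bigr)^{l_0}=\frac{e^{-(1+o(1))u\Lambda}}R.
\end{equation}

Let $l\le k$ and $\delta_l>\delta^*$. Using \eqref{Fbounds} and $y^j/j!\le e^{xy}x^{-j}$ with $y=\delta_l+l/R$, we find
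\[
\sum_iT_{l,i}\le\binom kl\frac{\tau^l}R\,C^le^{x\delta_l}x^{2\delta_l+1-l}
\le T_{l_0}\,t^{\,l-l_0}C^le^{x\delta_l}x^{2\delta_l+1}.
\]
Here $l-l_0\sim\delta_l$ and $l=o(\Lambda\delta_l)$, uniformly in $l$. So the right side is eventually at most $T_{l_0}e^{-\Lambda\delta_l/3}$. Its sum over these $l$ is $o(T_{l_0})$.

The event $\{S_k=N,M\le1\}$ is empty unless $k\ge2u-1\ge l_0$. Lemma~\ref{lem:upper} with $l=\lfloor3u/2\rfloor$ and $z=N/4$ bounds its probability by $(Ct)^l/R$. By \eqref{Tl0} this is $o(T_{l_0})$.

Together with \eqref{lower} and \eqref{central}, these bounds show that both $Q$ and $\sum_mT_m$ are asymptotic to the sum of the central $T_m$. The assertion on total variation now follows from \eqref{lower}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:theta}]
First let $s=\lambda/R$ be any number with $\Lambda/2\le\lambda\le3\Lambda/2$, so that $s\to0$. By \eqref{mean} and \eqref{local},
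\[
\EE(e^{sX};X\le R/2)\to1,\qquad k\EE(e^{sX};X>R/2)\sim te^\lambda/\lambda,
\]
\[
k\EE(Xe^{sX};X\le R/2)\le CtRe^{\lambda/2}=o(R).
\]
Under $\PP_s$ and given $X>R/2$, the variable $s(R-X)$ converges with all moments to the standard exponential law. Put $\mu_1=\EE_s(X\mid X>R/2)\sim R$ and $\mu_0=\EE_s(X\mid X\le R/2)=o(R/k)$. Then
\[
\frac{m^*}{1-m^*/k}\sim\frac{te^\lambda}\lambda,\qquad k\EE_sX=m^*\mu_1+o(R).
\]
At $\lambda=(1-\varepsilon)\Lambda$ we have $m^*\to0$. At $\lambda=(1+\varepsilon)\Lambda$ we have $m^*\ge(2-o(1))u$, because $k\ge2u$. Hence the saddle point has $\lambda\sim\Lambda$, $N=m^*\mu_1+o(R)$ and $m^*\sim u$. From now on $s$ is the saddle point.

Under $\PP_s$ the variable $M$ is binomial with mean $m^*$ and variance $V\asymp u$. Given $M=m$, we have $S_k=Z_m+W$ with independent terms. Here $Z_m$ is the sum of the $m$ large blocks, and $W\ge0$ has mean $o(R)$ and variance $o(R^2)$. In particular $\sigma^2\sim VR^2$.

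The point probabilities of a large block are at most $Cs$, and they are at least $cs$ on an interval of length $1/s$. Its characteristic function therefore has square integral at most $Cs$, and modulus at most $1-c\min(1,\omega^2/s^2)$. Fourier inversion gives the local central limit theorem for $Z_m$ whenever $m\to\infty$, uniformly in the argument. For $m\sim u$ the variance of $Z_m$ is asymptotic to $\kappa R^2$. Thus, for bounded $m-m^*$,
\begin{equation}\label{term}
\PP_s(S_k=N,M=m)\sim\frac1{\sqrt{2\pi V}}\cdot\frac{e^{-(m-m^*)^2/(2\kappa)}}{R\sqrt{2\pi\kappa}}.
\end{equation}

For $m^*/2\le m\le2m^*$ split $Z_m$ into two halves. Each has variance at most $C_\kappa R^2$ and point probabilities at most $C_\kappa/R$. The conditional mean of $S_k-N$ is $(m-m^*)(\mu_1-\mu_0)$. If $S_k=N$, then $W$ or one of the halves deviates from its mean by at least a third of this amount. Apply Chebyshev's inequality to that term, and the bound on point probabilities to a half independent of it. This gives
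\[
\PP_s(S_k=N,M=m)\le\frac{C_\kappa}{R\sqrt V\,(m-m^*)^2}.
\]
The other $m\ge1$ contribute at most $Cs\,e^{-cu}=o(1/\sigma)$. The event $M=0$ has vanishing probability given $S_k=N$, by Theorem~\ref{thm:lattice}. So \eqref{term} may be summed over $m$, which proves both formulas.

Finally, fix $k,q,R$ and let the real parameter $N$ decrease to half its value. Along the way $m^*\sim N/R$ uniformly, and $|dm^*/dN|=|\operatorname{Cov}_s(M,S_k)|/\sigma^2=O(1/R)$. A suitable decrease by $o(N)$ thus moves $m^*$ by more than one, in steps of size $o(1)$.
\end{proof}

\subsection{Proof for the bounded range}

\begin{proof}[Proof of Proposition~\ref{pro:bounded}]
Here $R\to\infty$, and constants may depend on $t_0$ and $u_0$. By symmetry,
\begin{equation}\label{bias}
NQ=\sum_{j=1}^Rkjp_j\,\PP(S_{k-1}=N-j).
\end{equation}

(a) We have $\tau\to0$. By \eqref{mean} and \eqref{local}, the Laplace transform of $S_{k-1}/R$ converges to \eqref{Laplace} with $t=t_0$. For $\varepsilon<1/2$ the terms $j\le\varepsilon R$ of \eqref{bias} contribute $O(\varepsilon^{1-\gamma})$, by \eqref{mean} and \eqref{sup}. The sum of the other terms converges to $t_0\int_\varepsilon^1y^{-\alpha}g_{t_0}(u_0-y)dy$. Let $\varepsilon\to0$ and use \eqref{gt}. The limit is finite by \eqref{sup}, and it is positive because the law has full support.

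(b) By \eqref{tau}, $y_0>0$ if $\alpha\ge0$, so $f$ is well defined. We have $Rp_j\sim f(j/R)$ uniformly for $j\ge\varepsilon R$. The argument for (a) gives
\[
NQ\to k\int_0^1yf(y)f^{*(k-1)}(u_0-y)\,dy=u_0f^{*k}(u_0)>0.
\]

(c) Here $d_k=o(R)$. Each of the $F_k(d_k)$ possible sequences has probability asymptotic to $p_R^k$, uniformly.

(d) If $u_0>m$, the integrand of $I_{m+1}(u_0)$ is bounded. If $u_0=m\ge2$, the section on which one variable equals a small $y$ has volume $O(y^{m-1})$, and the other variables are at least $1-y$. So the integral converges, as $\alpha<1$. It is positive because $u_0<m+1$.

By (c) we may assume $k\ge m+1$. The second term of the assertion then has order $t^{m+1}/R$. Fix a small $\varepsilon>0$ and put $h=\lfloor\varepsilon R\rfloor$. The event $M_h\ge m+2$ contributes to $Q$ at most
\[
k^{m+2}\PP(X>h)^{m+1}\max_{j>h}p_j=O_\varepsilon(t^{m+2}/R).
\]
The event $M_h\le1$ also contributes $O_\varepsilon(t^{m+2}/R)$. This follows from Lemma~\ref{lem:upper} with $l=\max(b,m+2)$, provided that $1+l\varepsilon<u_0$.

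Let $I^\varepsilon_{m+1}$ be the integral restricted to $y_i>\varepsilon$ for all $i$, which is a bounded continuous function. By \eqref{local} and approximation by Riemann sums, uniformly in $d$,
\[
U_{m+1}(d)=\tau^{m+1}R^{-1}\{I^\varepsilon_{m+1}(m+1-d/R)+o(1)\}.
\]
Since $\EE S_k=o(R)$, \eqref{split} shows that the event $M_h=m+1$ contributes $\binom k{m+1}\tau^{m+1}R^{-1}\{I^\varepsilon_{m+1}(u_0)+o(1)\}$.

If $m=1$, the first term of the assertion eventually vanishes, and we finish by letting $\varepsilon\to0$. Otherwise, for $2\le j\le m$, apply Lemma~\ref{lem:convex} to the convex majorant
\[
U_j(d)\le(1+o(1))\,p_R^jF_j(d)\{1+C(d/R)_++C_\varepsilon(d/R-1/4)_+\}.
\]
The terms with $j+i\ge m+2$ have sum $O_\varepsilon(t^{m+2}/R)$. The others vanish unless $j+i\varepsilon\ge u$, which for small $\varepsilon$ forces $j=m$ and $i\le1$. As $d_m\le o(R)$, the term $i=1$ is at most $C\varepsilon^{m-1-\alpha}t^{m+1}/R$, and the term $i=0$ is $(1+o(1))\binom kmp_R^mF_m(d_m)$. The last expression is also a lower bound for the contribution of $M_h=m$, as one sees by restricting \eqref{split} to $S_{k-m}\le h$. Now let $\varepsilon\to0$.

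(e) For $j\ge(1-\varepsilon)R$ we have $kjp_j=t(1+O(\varepsilon)+o(1))$. By \eqref{mean} and \eqref{sup}, the other $j$ contribute $O_\varepsilon(t^2)$ to \eqref{bias}. Since $\PP(S_{k-1}>\varepsilon R)=O_\varepsilon(t)$, we obtain
\[
NQ=t(1+O(\varepsilon)+o(1))\,\PP(S_{k-1}\ge N-R)+O_\varepsilon(t^2).
\]
For every fixed $\eta\in(0,1)$ the probability on the right is eventually at least
\[
\PP(\max_{i<k}X_i>\eta R)\sim(k-1)\tau\int_\eta^1y^{-1-\alpha}dy.
\]
The integral diverges as $\eta\to0$, so the term $O_\varepsilon(t^2)$ is negligible.
\end{proof}

\subsection{Proof for the consistent Gibbs partition}

\begin{proof}[Proof of Theorem~\ref{thm:cons}]
Constants may now depend on $\Psi$. Take $q=1$, so that $u=n/r$, and write $\rho_r=e^{s_0}$. The defining equation is
\[
\sum_{j\le r}a_j(e^{s_0j}-1)=\sum_{j>r}a_j.
\]
It gives $0<rs_0\le C$ and $\mu_r\asymp r^{1-\alpha}$. Approximation by integrals gives $rs_0\to\lambda_\alpha$ as $r\to\infty$. Put $k_0=n/\mu_r$ and $x_0=k_0/n^\alpha\asymp u^{1-\alpha}$. Since $\log\Psi(x_0)=O(\log u)$, the second assertion follows from the first.

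Comparing \eqref{EP} for $\theta=p\alpha$ and for $\theta=0$ shows that, on $\{|\Pi_n|=k\}$,
\[
\EE^{\alpha,0}(\mathcal D^p\mid\Pi_n)=\frac{\Gamma(k+p)\Gamma(n)}{\Gamma(k)\Gamma(n+p\alpha)},\qquad p>-1.
\]
These moments determine the conditional law, so $\Psi_{n,k}:=\EE^{\alpha,0}(\Psi(\mathcal D)\mid\Pi_n)$ depends only on $n$ and $k$. They have order $(k/n^\alpha)^p$, and they are asymptotic to this as $k\to\infty$.

By Potter's bounds and the assumption on bounded sets, there are $c_1\in(0,1)$ and $c_2>0$ such that $\Psi(xx_0)\le C\Psi(x_0)(x^{-c_1}+x^{c_2})$ for all $x>0$ and large $x_0$. Hence
\begin{equation}\label{Psi}
\Psi_{n,k}\le C\Psi(x_0)\{(k/k_0)^{-c_1}+(k/k_0)^{c_2}\}.
\end{equation}
By uniform integrability, $\Psi_{n,k}\sim\Psi(x_0)$ when $k\sim k_0$. From \eqref{joint} and \eqref{EP},
\begin{equation}\label{sumk}
\PP(|A_{(1)}|\le r)=\frac{n\rho_r^{-n}}\alpha\sum_k\frac{\Psi_{n,k}}k\,\PP_{s_0}(S_k=n).
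\end{equation}
For $r=1$ only $k=k_0=n$ contributes, and the assertion follows. Let $r\ge2$.

Put $K(x)=\log\EE_{s_0}e^{xX}$. Then $K'(0)=\mu_r$ and $|K'''|\le rK''$. For $|x|\le1/r$ the law of $X$ under $\PP_{s_0+x}$ satisfies \eqref{P} with uniform constants. So Lemma~\ref{lem:tilt} gives $K'(x)\asymp\mu_r$ and $K''(x)\asymp r\mu_r$. Let $\sigma_0^2=k_0K''(0)\asymp ur^2$, and write $k=k_0(1+y)$.

If $|y|\le u^{-2/5}$, the equation $kK'(x)=n$ has a solution $x=O(|y|/r)$. Since $t\asymp u$, Theorem~\ref{thm:saddle} and Taylor's formula give
\[
\PP_{s_0}(S_k=n)\sim\frac{e^{kK(x)-nx}}{\sqrt{2\pi kK''(x)}}
\sim\frac1{\sqrt{2\pi}\,\sigma_0}\exp\Bigl\{-\frac{(n-k\mu_r)^2}{2\sigma_0^2}\Bigr\},
\]
the error in the exponent being $O(u|y|^3)=o(1)$. The sum over these $k$ is asymptotic to $1/\mu_r$. They therefore contribute $(1+o(1))\Psi(x_0)/n$ to the sum in \eqref{sumk}.

If $|y|>u^{-2/5}$, take $x=-c\operatorname{sgn}(y)\min(|y|,1)/r$ with $c$ small. Then $kK(x)-nx\le-c'u\min(y^2,|y|)$ for some $c'>0$. Lemma~\ref{lem:upper} under $\PP_{s_0+x}$, with $l=b$ and $z=n/2$, gives
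\[
\PP_{s_0}(S_k=n)\le\frac Cr(1+y)^be^{-c'u\min(y^2,|y|)}.
\]
By \eqref{Psi} and $b\ge2$, these $k$ contribute at most $C\Psi(x_0)r^{-1}e^{-cu^{1/5}}=o(\Psi(x_0)/n)$. This completes the proof.
\end{proof}

\end{document}
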